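# A counting proof of identifiability in multivariate mixtures

Claude

*Autonomous unpublished manuscript*

## Summary

Hall, Neeman, Pakyari and Elmore showed that a nondegenerate mixture of $p$ distributions with independent marginals is nonparametrically identifiable, and estimable root-$n$ consistently, once the dimension $k$ reaches about $6p\log p$. Their proof rests on a birationality theorem obtained from invariant theory. We give a proof that expands one product and applies the pigeonhole principle. It establishes birationality for every $k\ge 2p-1$. It gives identifiability and an explicit Lipschitz bound whenever each two subpopulations differ in at least $2p-1$ marginals, and the number $2p-1$ in this condition cannot be reduced. Under the same condition, continuous marginals and their mixing proportions are estimable root-$n$ consistently. No matrix rank, eigenvalue or theorem on tensor decomposition is used.

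*Some key words*: Birational map; Hamming distance; Independent marginals; Latent class model; Minimum distance estimation.

## 1. Introduction

Consider $k$-variate data drawn from a mixture of $p\ge2$ subpopulations, within each of which the coordinates are independent. We wish to recover the mixing proportions and the $kp$ marginal distributions without a parametric model. The main result of Hall et al. (2005) is that this can be done, at rate $n^{-1/2}$, when $k$ is at least a number $k(p)\sim6p\log p$. They deduce it from the theorem, proved by Elmore et al. (2005), that the polynomial map underlying the model is birational on to its image, modulo relabelling of the subpopulations.

We shall prove identifiability, birationality and root-$n$ consistency with $2p-1$ in place of $k(p)$. The idea is as follows. Two representations of the same mixture contain $2p$ subpopulations in all, and one coordinate suffices to cancel any one of them. With $2p-1$ coordinates we could therefore cancel all but one, which is absurd, unless that one agrees in most coordinates with a member of the other representation. Counting shows that this member is unique, and the same cancellation then forces complete agreement. Keeping track of the sizes of the factors gives the rate of convergence.

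The statistical conclusions need a nondegeneracy condition. Hall et al. leave it implicit, since birationality gives an inverse only outside an exceptional set; see Allman et al. (2009, § 2). Distinctness of the mixing proportions is not enough, as the example in § 2·2 shows. Our condition is that each two subpopulations differ in at least $2p-1$ marginals. It holds generically when $k\ge2p-1$, and for $p=2$ it is equivalent to Assumption 1 of Hall et al. In that case we also obtain the conclusion of their Theorem 1 for closed-form estimators, which differ from theirs for reasons given in § 2·3.

Our arguments apply without change if each coordinate is itself a vector, so they cover independence in blocks, with $k$ the number of blocks.

Several other proofs of identifiability are known. Hall & Zhou (2003) treated $p=2$. Allman et al. (2009) used the theorem of Kruskal (1977), of which Rhodes (2010) and Taveira Blomenhofer & Lovitz (2026) give more recent proofs. They obtained generic identifiability for $k\ge2\lceil\log_2p\rceil+1$, and identifiability for $k\ge3$ under linear independence of the marginals. Those results go beyond that of Hall et al., and we do not recover them.

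The shortest established route is the spectral one of Anderson (1954), Jennrich (see Harshman, 1970) and Leurgans et al. (1993), developed for nonparametric mixtures by Bonhomme et al. (2016a). There one groups the coordinates into three sets, proves that two matrices have full rank, diagonalises, matches labels, and applies perturbation theory to obtain rates. In this way Gordon et al. (2023) obtained, for binary data, a bound of the same type as our Theorem 2.

The closest earlier argument is that of Tahmasebi et al. (2018). They proved identifiability for discrete data when $2p-1$ coordinates each separate all the subpopulations, using an induction on $p$ with a division into cases. Our product (2·3) is, up to sign, a term of their characteristic polynomial, and Gordon et al. use such products in the full-rank step. Uniqueness under our pairwise condition is also not a new statement. It follows from Theorem 2 of Lovitz & Petrov (2023), whose proof combines a splitting theorem for matroids with a final counting step.

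Our contribution is the proof. Once the product is combined with the disjointness of Hamming balls, familiar from error-correcting codes (Hamming, 1950), the induction, the linear algebra and the perturbation theory all become unnecessary.

## 2. Deterministic recovery of the subpopulations

### 2·1. *Uniqueness of the representation*

Let $\pi_1,\ldots,\pi_p$ be positive and sum to 1, and let $F_{ji}$ be the distribution function of coordinate $i$ in subpopulation $j$. We compare the mixture $\Phi$ with a rival $\Gamma$, where

$$\Phi=\sum_{j=1}^p\pi_j\prod_{i=1}^kF_{ji},\qquad \Gamma=\sum_{\ell=1}^p\rho_\ell\prod_{i=1}^kG_{\ell i}.\tag{2·1}$$

The $G_{\ell i}$ are arbitrary distribution functions, and the $\rho_\ell$ are nonnegative and sum to 1. We call $F_j=(F_{j1},\ldots,F_{jk})$ a true row and $G_\ell=(G_{\ell1},\ldots,G_{\ell k})$ a rival row. Only the true rows are restricted.

*Assumption* 1. Any two of $F_1,\ldots,F_p$ differ in at least $2p-1$ entries.

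The entries in question may depend on the pair. For $S\subseteq\{1,\ldots,k\}$, the corresponding marginal distribution functions are

$$\Phi_S=\sum_j\pi_j\prod_{i\in S}F_{ji},\qquad\Gamma_S=\sum_\ell\rho_\ell\prod_{i\in S}G_{\ell i},\tag{2·2}$$

where an empty product equals 1. Given points $u_r$ and constants $c_r$, for $r\in S$, define for any row $H=(H_1,\ldots,H_k)$

$$P(H)=\prod_{r\in S}\{H_r(u_r)-c_r\}.\tag{2·3}$$

Multiplying out gives

$$\sum_j\pi_jP(F_j)-\sum_\ell\rho_\ell P(G_\ell)=\sum_{T\subseteq S}\{\Phi_T(u)-\Gamma_T(u)\}\prod_{r\in S\setminus T}(-c_r).\tag{2·4}$$

Suppose that Assumption 1 holds and $\Phi=\Gamma$, so that the right-hand side of (2·4) vanishes. Call two rows *near* if they differ in at most $p-1$ entries. By Assumption 1, a rival row is near at most one true row.

*Claim.* If no rival row, except possibly $G_\ell$, is near $F_j$, then $G_\ell=F_j$.

To see this, suppose that $G_\ell\ne F_j$. List first $G_\ell$, then the other $p-1$ rival rows, and then the $p-1$ true rows other than $F_j$. Members of these three groups differ from $F_j$ in at least $1$, $p$ and $2p-1$ entries respectively, so the $s$th row in the list differs from $F_j$ in at least $s$ entries. Going down the list, we can therefore give each row $H$ a previously unused coordinate $r$ and a point $u_r$ with $H_r(u_r)\ne F_{jr}(u_r)$. Put $c_r=H_r(u_r)$. The resulting product $P$ vanishes at every listed row but not at $F_j$. Then (2·4) reads $\pi_jP(F_j)=0$, a contradiction.

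Every true row is near some rival row, for otherwise the Claim would make it equal to $G_1$. There are only $p$ rival rows, each near at most one true row. Hence every true row is near exactly one rival row, and by the Claim equals it. Relabel so that $G_j=F_j$ for all $j$. Forming $P$ from the true rows other than $F_j$ alone, we obtain $(\pi_j-\rho_j)P(F_j)=0$, and so $\rho_j=\pi_j$.

This proves identifiability, which is part (a) of the theorem below. For part (b), let $x=(x_{ji})$ be a matrix of variables, with $1\le j\le p$ and $0\le i\le k$, and put

$$\psi_S(x)=\sum_{j=1}^px_{j0}\prod_{i\in S}x_{ji}\qquad(S\subseteq\{1,\ldots,k\}).$$

These $2^k$ polynomials form the map $\psi$ in the Appendix of Hall et al. (2005).

**Theorem 1.** (a) *Under Assumption 1, $\Phi$ determines the $\pi_j$ and the $F_{ji}$, up to relabelling of the subpopulations, among all mixtures of at most $p$ product distributions.*

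(b) *If $k\ge2p-1$, every real polynomial in $x$ that is invariant under permutations of the rows of $x$ is a rational function of the $\psi_S(x)$. That is, $\psi$ is a birational map from the space of orbits on to its image.*

Part (b) follows from the uniqueness just proved by a short argument about fields, given in the Appendix.

### 2·2. *Stability and sharpness*

Write $\|\cdot\|$ for the supremum norm. Under Assumption 1 we may choose $\delta>0$ such that, whenever $j\ne m$,

$$\|F_{ji}-F_{mi}\|>2\delta\quad\text{for at least }2p-1\text{ values of }i.\tag{2·5}$$

Reading 'differ' as 'differ by more than $\delta$' in § 2·1 gives the next result. The details are in the Appendix.

**Theorem 2.** *Assume (2·5). For every $\Gamma$ of the form (2·1), the rival subpopulations can be labelled so that*

$$\max_{i,j}\,\max\bigl(|\pi_j-\rho_j|,\ \|F_{ji}-G_{ji}\|\bigr)\le\frac{(4/\delta)^{2p-1}}{\min_j\pi_j}\,\|\Phi-\Gamma\|.$$

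The number $2p-1$ in Assumption 1 cannot be reduced. The example is the familiar one for binomial mixtures; compare Tahmasebi et al. (2018). Let $U\ne V$ be continuous distribution functions, and put $U_m=U+m(V-U)/(2p-1)$ for $0\le m\le2p-1$. A difference of order $2p-1$ annihilates polynomials in $m$ of degree at most $2p-2$, so

$$\sum_{m=0}^{2p-1}(-1)^m\binom{2p-1}{m}\prod_{i=1}^{2p-2}U_m(u_i)=0.$$

After division by $2^{2p-2}$, the even and odd terms give two different representations of one mixture. Each has $p$ distinct mixing proportions, and subpopulations that differ pairwise in all $2p-2$ marginals. Appending coordinates with a common distribution gives a nonidentifiable mixture with distinct proportions in every higher dimension.

### 2·3. *Closed formulae when $p=2$*

Suppose that $p=2$ and $\pi_1<\pi_2$, and put $D_i=F_{1i}-F_{2i}$. Then $F_{1i}-\Phi_i=\pi_2D_i$ and $F_{2i}-\Phi_i=-\pi_1D_i$. For distinct $a,b,c$, expanding (2·3) with $c_r=\Phi_r(u_r)$ and averaging over the subpopulations gives

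$$\Psi_{ab}\equiv\Phi_{ab}-\Phi_a\Phi_b=\pi_1\pi_2D_aD_b,$$

$$\Psi_{abc}\equiv\Phi_{abc}-\Phi_a\Psi_{bc}-\Phi_b\Psi_{ac}-\Phi_c\Psi_{ab}-\Phi_a\Phi_b\Phi_c=\pi_1\pi_2(\pi_2-\pi_1)D_aD_bD_c.$$

Thus $R\equiv\Psi_{ab}\Psi_{ac}\Psi_{bc}=(\pi_1\pi_2)^3(D_aD_bD_c)^2$. Hall et al. assume that $R\ne0$ for some triple $(a,b,c)$ and some point $(u_a,u_b,u_c)$, which is therefore equivalent to our Assumption 1. At such a point, since $(\pi_2-\pi_1)^2+4\pi_1\pi_2=1$,

$$W\equiv\operatorname{sgn}(\Psi_{abc})(\Psi_{abc}^2+4R)^{1/2}=\pi_1\pi_2D_aD_bD_c.$$

Given $i$, name the members of the triple so that $a\ne i$. Substitution shows that, for $j=1,2$ and all $t$,

$$\pi_j=\frac12\Bigl\{1+(-1)^j\frac{\Psi_{abc}}{W}\Bigr\},\qquad F_{ji}(t)=\Phi_i(t)-(-1)^j\frac{\Psi_{ia}(t,u_a)\Psi_{bc}(u_b,u_c)}{\pi_jW}.\tag{2·6}$$

We use (2·6) because the estimators printed by Hall et al. need two corrections. When every $D_i$ is positive, the ratio on the right of their (2·8) equals $(2\pi_1-1)(\pi_1\pi_2)^{-1/2}$, and their left-hand side is $\pi_2$ times this. Their distribution estimators also attach a single sign to $|D_i|$, which fails if $F_{1i}$ and $F_{2i}$ cross.

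## 3. Estimating the proportions, distributions and densities

### 3·1. *Estimators of $\pi_j$ and $F_{ji}$*

Let $X_1,\ldots,X_n$ be independent observations from $\Phi$, with empirical distribution function $\hat\Phi$. Kiefer & Wolfowitz (1958) proved that there are constants $A,B>0$, depending only on the dimension, such that for all $n$ and all $z>0$,

$$\operatorname{pr}(n^{1/2}\|\hat\Phi-\Phi\|>z)\le A\exp(-Bz^2).\tag{3·1}$$

This is the only result from the literature that our proofs use.

For general $p$ we apply the minimum distance method (Wolfowitz, 1957). Enumerate the countable family of rivals in (2·1) whose weights are rational and whose marginals are supported on finitely many rational points, with rational masses. Let $\hat\Gamma$ be the first whose distance $\|\Gamma-\hat\Phi\|$ is within $n^{-1/2}$ of the infimum over the family. Take its weights and marginals as $\hat\pi_j$ and $\hat F_{ji}$. The enumeration ensures measurability; we make no claim of computational efficiency.

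For $p=2$ we may instead substitute $\hat\Phi$ for $\Phi$ in (2·6), using the triple and point that maximise the empirical version of $R$. Ties are broken by a fixed rule, and the estimators are set to arbitrary fixed values when the formulae are undefined. No threshold has to be chosen. To obtain distribution functions we may rescale as Hall et al. do, putting

$$\tilde F_{ji}(t)=\max\Bigl\{\inf_{v\ge t}\hat F_{ji}(v),0\Bigr\}\Big/\sup_v\hat F_{ji}(v).$$

**Theorem 3.** *Suppose that Assumption 1 holds and that the $F_{ji}$ are continuous.*

(a) *For every $p\ge2$, the minimum distance estimators satisfy, after relabelling,*

$$\max_j|\hat\pi_j-\pi_j|+\max_{i,j}\|\hat F_{ji}-F_{ji}\|=O_p(n^{-1/2}),\tag{3·2}$$

*and the left-hand side has mean square $O(n^{-1})$. If $\pi_1<\cdots<\pi_p$, then (3·2) holds with the $\hat\pi_j$ labelled in increasing order.*

(b) *If $p=2$ and $\pi_1<\pi_2$, then (3·2) also holds for the estimators based on (2·6), and with $\tilde F_{ji}$ in place of $\hat F_{ji}$.*

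### 3·2. *Estimators of densities*

The product (2·3) also provides weights that isolate one subpopulation; for reweighting in a related model, see Bonhomme et al. (2016b). Adopt the assumptions and labelling of Theorem 3(a), and let coordinate $i$ be a block of dimension $s\ge1$. Suppose that $F_{1i},\ldots,F_{pi}$ have bounded densities, and that the density $f_{ji}$ has bounded derivatives up to order $\nu\ge1$.

Compute the minimum distance estimators from one half of the sample, and put

$$w(y)=\frac1{\hat\pi_j}\prod_{m\ne j}\frac{I(y_{r_m}\le u_m)-\hat F_{mr_m}(u_m)}{\hat F_{jr_m}(u_m)-\hat F_{mr_m}(u_m)}.$$

Here the coordinates $r_m$ are distinct and different from $i$. They and the points $u_m$ are chosen to maximise the smallest absolute denominator in the product. Denoting the other half of the sample by $X_1,\ldots,X_N$, define

$$\hat f_{ji}(t)=\frac1{Nh^s}\sum_{v=1}^Nw(X_v)K\Bigl(\frac{t-X_{vi}}h\Bigr),$$

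where $K$ is a bounded, compactly supported kernel of order $\nu$.

By (2·5) and (3·2), with probability tending to 1 the denominators in the product exceed $\delta$ in absolute value and $\hat\pi_j>\pi_j/2$. Hence $\|w\|=O_p(1)$. Conditionally on the first half of the sample, independence within subpopulations gives, for bounded $g$,

$$E\{w(X_1)g(X_{1i})\}=\sum_ma_m\int g\,dF_{mi},$$

where $a_m$ is $\pi_m$ times the mean of $w$ in subpopulation $m$. For $m\ne j$ that mean contains the factor $F_{mr_m}(u_m)-\hat F_{mr_m}(u_m)$, so $a_m=O_p(n^{-1/2})$. For $m=j$ each ratio in the product has mean $1+O_p(n^{-1/2})$, so $a_j=1+O_p(n^{-1/2})$.

Taylor expansion now shows that the conditional bias of $\hat f_{ji}(t)$ is $O_p(h^\nu+n^{-1/2})$. Since $w$ and the densities are bounded, its conditional variance is $O_p\{(nh^s)^{-1}\}$. Both bounds are uniform in $t$. With $h=n^{-1/(s+2\nu)}$, the integrated squared error over any bounded set is therefore $O_p(n^{-2\nu/(s+2\nu)})$, the usual rate in $s$ dimensions.

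## Appendix

### *Technical details*

*Proof of Theorem* 1(b). The argument of § 2·1 used only Assumption 1, the conditions $\pi_j\ne0$, and the equations $\Phi_S=\Gamma_S$ for all $S$. It therefore applies when the weights are complex numbers and the entries of the rows are complex constants. Fix a complex matrix $x$ whose entries are algebraically independent over $\mathbb Q$. They are distinct and nonzero, and $k\ge2p-1$, so

$$\text{every complex matrix }y\text{ with }\psi(y)=\psi(x)\text{ is a row permutation of }x.\tag{A·1}$$

Let $E\subseteq L$ be the subfields of $\mathbb C$ generated by the $\psi_S(x)$ and by the entries of $x$, respectively. Let $g$ be an invariant polynomial with rational coefficients, and suppose that $z=g(x)$ is not in $E$.

Then some field homomorphism $\sigma:L\to\mathbb C$ fixes $E$ and moves $z$. Indeed, send $z$ to another root of its minimal polynomial over $E$, or to $z+1$ if $z$ is transcendental over $E$. Then extend to the entries of $x$ one at a time, which is possible because $\mathbb C$ is algebraically closed and uncountable.

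Put $y=\sigma(x)$. Then $\psi(y)=\sigma\{\psi(x)\}=\psi(x)$, so (A·1) gives $\sigma(z)=g(y)=g(x)=z$, a contradiction.

Hence $z\in E$. That is, $g(x)\,b\{\psi(x)\}=a\{\psi(x)\}$ for polynomials $a$ and $b$ with rational coefficients and $b\{\psi(x)\}\ne0$. By algebraic independence this is an identity of polynomials. Finally, every real invariant polynomial is a linear combination of sums of monomials over orbits, and these sums have rational coefficients. □

*Proof of Theorem* 2. Put $\varepsilon=\|\Phi-\Gamma\|$ and $\eta=(2/\delta)^{2p-1}\varepsilon/\min_j\pi_j$. It suffices to bound each error by $2^{2p-2}\eta$. No error exceeds 1, so we may assume that $\eta\le1$. Letting arguments tend to infinity shows that $\|\Phi_T-\Gamma_T\|\le\varepsilon$ for all $T$. Thus, when every $c_r$ lies in $[0,1]$, (2·4) gives

$$\Bigl|\sum_j\pi_jP(F_j)-\sum_\ell\rho_\ell P(G_\ell)\Bigr|\le2^{|S|}\varepsilon.\tag{A·2}$$

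Now call two rows near if at most $p-1$ of their corresponding entries are more than $\delta$ apart. By (2·5) and the triangle inequality, a rival row is near at most one true row.

Suppose that no rival row, except possibly $G_\ell$, is near $F_j$. Form the list of § 2·1, and give its first row $G_\ell$ an arbitrary coordinate $i$ and point $t$. For $s\ge2$, the $s$th row $H$ is more than $\delta$ from $F_j$ in at least $s$ entries. It can therefore be given an unused coordinate $r$ and a point $u_r$ such that $c_r=H_r(u_r)$ satisfies $|F_{jr}(u_r)-c_r|>\delta$.

Let $Q$ be the product (2·3) of these $2p-2$ factors. It vanishes at every listed row after the first, and $|Q(F_j)|\ge\delta^{2p-2}$. Applying (A·2) to $P(H)=\{H_i(t)-G_{\ell i}(t)\}Q(H)$ gives

$$\pi_j\delta^{2p-2}|F_{ji}(t)-G_{\ell i}(t)|\le2^{2p-1}\varepsilon.$$

Since $i$ and $t$ were arbitrary,

$$\|F_{ji}-G_{\ell i}\|\le\delta\eta\le\delta\qquad(1\le i\le k).\tag{A·3}$$

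In particular, $G_\ell$ is near $F_j$. As in § 2·1, every true row is therefore near at least one rival row, and hence near exactly one. After relabelling, (A·3) holds with $\ell=j$ for every $j$. As $\delta<1$, this gives the required bound for the marginals.

For the proportions, apply (A·2) to $Q$ itself, with $\ell=j$, and divide by $|Q(F_j)|$. Writing $q=Q(G_j)/Q(F_j)$, we obtain

$$|\pi_j-\rho_jq|\le(2/\delta)^{2p-2}\varepsilon\le\eta.$$

By (A·3), $q$ is a product of $2p-2$ ratios, each within $\eta$ of 1. Hence

$$|q-1|\le(1+\eta)^{2p-2}-1\le(2^{2p-2}-1)\eta,$$

and so $|\pi_j-\rho_j|\le\eta+\rho_j|q-1|\le2^{2p-2}\eta$. □

*Proof of Theorem* 3. (a) Because the $F_{ji}$ are continuous, $\Phi$ is a uniform limit of members of the countable family. Therefore $\|\hat\Gamma-\hat\Phi\|\le\|\Phi-\hat\Phi\|+n^{-1/2}$, and

$$\|\hat\Gamma-\Phi\|\le2\|\hat\Phi-\Phi\|+n^{-1/2}.$$

Theorem 2 and (3·1) give both rates. If $\pi_1<\cdots<\pi_p$, then with probability tending to 1 the labelling in Theorem 2 puts the $\hat\pi_j$ in increasing order.

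(b) By (3·1), the empirical versions of $\Phi_i$, $\Psi_{ab}$, $\Psi_{abc}$ and $R$ all have uniform error $O_p(n^{-1/2})$. Let $R_0>0$ be the supremum of $R$ over triples and points. With probability tending to 1, $R\ge R_0/2$ at the selected triple and point. There $W^2=R/(\pi_1\pi_2)\ge2R_0$ and $|\Psi_{abc}|=(\pi_2-\pi_1)|W|$.

Thus the sign, the square root and the reciprocals in $W$ and (2·6) are all evaluated at arguments bounded away from zero. Errors of size $O_p(n^{-1/2})$ in those arguments produce errors of the same order in the results, uniformly in $t$. This proves (3·2).

Finally, suppose that $\|\hat F_{ji}-F_{ji}\|=e<1$. The numerator of $\tilde F_{ji}(t)$ is within $e$ of $F_{ji}(t)$, and its denominator is within $e$ of 1. Hence $\|\tilde F_{ji}-F_{ji}\|\le2e/(1-e)$. □

## References

Allman, E. S., Matias, C. & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099–132.

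Anderson, T. W. (1954). On estimation of parameters in latent structure analysis. *Psychometrika* **19**, 1–10.

Bonhomme, S., Jochmans, K. & Robin, J.-M. (2016a). Estimating multivariate latent-structure models. *Ann. Statist.* **44**, 540–63.

Bonhomme, S., Jochmans, K. & Robin, J.-M. (2016b). Non-parametric estimation of finite mixtures from repeated measurements. *J. R. Statist. Soc.* B **78**, 211–29.

Elmore, R., Hall, P. & Neeman, A. (2005). An application of classical invariant theory to identifiability in nonparametric mixtures. *Ann. Inst. Fourier* **55**, 1–28.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y. & Schulman, L. J. (2023). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

Hall, P., Neeman, A., Pakyari, R. & Elmore, R. (2005). Nonparametric inference in multivariate mixtures. *Biometrika* **92**, 667–78.

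Hall, P. & Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31**, 201–24.

Hamming, R. W. (1950). Error detecting and error correcting codes. *Bell Syst. Tech. J.* **29**, 147–60.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* **16**, 1–84.

Kiefer, J. & Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. *Trans. Am. Math. Soc.* **87**, 173–86.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95–138.

Leurgans, S. E., Ross, R. T. & Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* **14**, 1064–83.

Lovitz, B. & Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* **11**, e27. Theorem numbering follows arXiv:2103.15633.

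Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra Appl.* **432**, 1818–24.

Tahmasebi, B., Motahari, S. A. & Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

Taveira Blomenhofer, A. & Lovitz, B. (2026). Border rank = rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28**, 75–88.
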